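# Joint blind source separation without independence: identifiability of low-rank source component vectors under nonlinear mixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint blind source separation (JBSS) groups related sources from $K$ datasets into source component vectors (SCVs). Its identifiability theory assumes linear mixing and independent or uncorrelated SCVs. In this paper, we determine when low effective rank can replace both assumptions. Each SCV lies on a smooth manifold, and each dataset is an unknown smooth invertible mixture. The SCVs may have any joint distribution whose support is the compact closure of a connected open subset of the product of their manifolds. Unknown independent additive noise is allowed when every source is determined by the rest of its SCV. We prove that an irreducible SCV is identifiable for all such distributions, up to locally monotone transformations, if and only if no other SCV "shears" it. This is an explicit condition on the tangent spaces of two manifolds. For SCVs of rank $K-1$ in general position, it says that at most one SCV may be additive, so three datasets can suffice. For linear models meeting the condition, with SCVs in general position of rank below $K/2$, we give an analytic solution that is exact for correlated SCVs and has cost linear in $K$. For linear models with white source noise, we also bound the population error of Gaussian independent vector analysis on correlated SCVs.**

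***Index Terms*—Joint Blind Source Separation, Independent Vector Analysis, Dependent Sources, Nonlinear Mixing, Identifiability.**

## I. Introduction

Blind source separation recovers latent signals from their mixtures. Joint blind source separation (JBSS) does so for $K$ related datasets at once, such as the subjects of a functional magnetic resonance imaging (fMRI) study. Corresponding sources in the different datasets form a source component vector (SCV). The standard formulation, independent vector analysis (IVA), assumes linear mixing and independent SCVs. Under these assumptions its identifiability conditions are known exactly [2], [3].

Independence is often at odds with the application. Gabrielson et al. [1] point out that fMRI SCVs are typically correlated. They prove identifiability of their algorithm, analytic cross-correlation minimization (ACCM), for uncorrelated SCVs. They then test it on SCVs of low *effective rank*,

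$$\mathbf{U}_n\mathbf{v}_n+\mathbf{z}_n,\qquad \mathbf{U}_n\in\mathbb{R}^{K\times R_n}, \tag{1}$$

where $\mathbf z_n$ is noise and the factors $\mathbf v_n$ of different SCVs are correlated. With 200 datasets, both ACCM and Gaussian IVA (IVA-G) separate these SCVs accurately, although the theory of neither applies. This raises a question that precedes the choice of algorithm: when the SCVs are dependent, what determines the sources?

The question is harder for nonlinear mixing, where even independent sources are not identifiable from one dataset [4]. Existing results for dependent sources give sufficient conditions. These require variables shared exactly by different subsets of datasets [5], a particular form of the joint density [6], constraints on the derivatives of the mixing [7], or linear mixing with domain-dependent scalings [8].

In this paper, we show that the low-rank structure in (1) can itself determine the sources, with neither independence nor linearity. We replace the column space of $\mathbf U_n$ by a smooth manifold and prove three results.

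1. **A necessary and sufficient condition (Theorem 1).** Consider smooth invertible mixing and any source distribution that fills a compact connected region of the product of the manifolds. An irreducible SCV is identifiable in all such models if and only if no other SCV shears it. For SCVs of rank $K-1$ in general position, at most one SCV may satisfy an additive relation $\sum_k\psi_k(s_n^{[k]})=0$. Additive SCVs thus take the role that Gaussian sources have in independent component analysis [9].
2. **An analytic solution (Theorem 2).** For linear SCVs in general position, of rank below $K/2$ and without shears, linear mixing is recovered exactly from the data covariance. The factor covariance may be any positive definite matrix. The cost is linear in $K$.
3. **A guarantee for IVA-G on correlated SCVs (Theorem 3).** In the linear model (1) with white noise, we bound the interference left by any global minimizer of the population cost. For a fixed positive definite factor covariance, ranks at least two and random unit-norm loadings, the bound is $O(1/K)$.

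To our knowledge, Theorem 1 is the first necessary and sufficient identifiability condition for JBSS that allows both dependent SCVs and nonlinear mixing.

Section II states the model, and Section III introduces shears. Section IV proves the identifiability conditions, and Section V derives the analytic solution. Section VI treats IVA-G and relates the results to other methods. Section VII discusses their scope, and Section VIII concludes.

## II. JBSS Problem Formulation

### A. Generative model

There are $K$ datasets and $N$ SCVs. The $n$th SCV is present in a nonempty set $\mathcal K_n$ of datasets and is written $\mathbf s_n=(s_n^{[k]})_{k\in\mathcal K_n}$. The $N_k$ sources present in dataset $k$ form the vector $\mathbf s^{[k]}$. We call the model *complete* if every SCV is present in every dataset, as in [1]. The observations are

$$\mathbf x^{[k]}=\mathbf g^{[k]}(\mathbf s^{[k]})+\boldsymbol\nu^{[k]},\qquad k=1,\dots,K. \tag{2}$$

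All variables are real, and smooth means $C^\infty$. We regard $\mathbb R^{\mathcal K_n}$ as a coordinate subspace of $\mathbb R^K$.

| Symbol | Meaning |
|---|---|
| $\mathbf x,\ \mathbf s,\ \mathbf g$ | concatenations over the datasets |
| $\mathcal M_n,\ R_n$ | manifold of the $n$th SCV, and its dimension (rank) |
| $\mathcal M$ | the product $\mathcal M_1\times\dots\times\mathcal M_N$ |
| $\mathsf T_{\mathbf a}\mathcal M_n$ | tangent space at $\mathbf a$, a subspace of $\mathbb R^{\mathcal K_n}$ |
| $\mathbf e_n$ | standard basis vector of source $n$ within a dataset |

Table 1. Notation.

We make four assumptions.

- **(A1)** $\mathbf s_n$ lies on a smooth embedded submanifold $\mathcal M_n\subset\mathbb R^{\mathcal K_n}$ of dimension $R_n\ge1$. No coordinate is constant on a nonempty open subset of $\mathcal M_n$.
- **(A2)** The support of $\mathbf s$ is a compact subset of $\mathcal M$, and is the closure of a connected open subset $\Omega$ of $\mathcal M$.
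- **(A3)** $\mathbf g^{[k]}$ is a diffeomorphism between open subsets of $\mathbb R^{N_k}$, and its domain contains the support of $\mathbf s^{[k]}$.
- **(A4)** The model belongs to one of two classes. In the *noiseless class*, $\boldsymbol\nu^{[k]}=\mathbf 0$. In the *noisy class*, $\mathbf s,\boldsymbol\nu^{[1]},\dots,\boldsymbol\nu^{[K]}$ are independent and the noise distributions are arbitrary. In that class each $\mathcal M_n$ must also be *redundant*: deleting any one coordinate is injective on it.

Assumption (A2) excludes deterministic relations between different SCVs, but allows dependence of any strength short of that. For example, $\mathbf s$ may have any positive density on $\Omega$.

A subspace $L\subset\mathbb R^{\mathcal K_n}$ is *irreducible* if the only diagonal matrices on $\mathbb R^{\mathcal K_n}$ that map $L$ into itself are multiples of the identity. Equivalently, $L$ is not a sum of two subspaces supported on complementary nonempty sets of datasets. Irreducibility expresses that the sources of an SCV belong together.

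An $R$-dimensional subspace is in *general position* if any $R$ of its coordinates are linearly independent on it. If also $1\le R<|\mathcal K_n|$, then it is irreducible, because a splitting over $j$ and $|\mathcal K_n|-j$ datasets would have dimension $\min(R,j)+\min(R,|\mathcal K_n|-j)>R$.

We call $\mathcal M_n$ irreducible, or in general position, if its tangent space has that property on a dense set of points. Both properties are open conditions.

### B. Identifiability

We compare a model with any second model of the same class that gives the same distribution of $\mathbf x$. The second model is marked by primes. It may have different manifolds, ranks, sets $\mathcal K'_j$ and number of SCVs, and its SCVs need not be irreducible.

The first step removes the noise. It adapts the deconvolution argument of Gassiat, Le Corff and Lehéricy [10].

**Lemma 1 (noise removal):** *There is a constant vector $\mathbf c$ such that $\mathbf g'(\mathbf s')$ and $\mathbf g(\mathbf s)+\mathbf c$ have the same distribution.*

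*Proof:* Only the noisy class needs an argument. Put $\boldsymbol\mu=\mathbf g(\mathbf s)$. Let $\Psi$ and $\Psi_k$ be the characteristic functions of $\boldsymbol\mu$ and $\boldsymbol\mu^{[k]}$. By compactness they are entire functions of exponential type.

Near the origin, divide the characteristic function of $\mathbf x$ by the product of those of the $\mathbf x^{[k]}$. The noise cancels, so

$$\Psi(\mathbf t)\prod_k\Psi'_k(\mathbf t_k)=\Psi'(\mathbf t)\prod_k\Psi_k(\mathbf t_k). \tag{3}$$

By analytic continuation, (3) holds for all complex $\mathbf t$.

Fix $k$ and $\mathbf z\in\mathbb C^{N_k}$. By redundancy, $\boldsymbol\mu^{[k]}$ is a continuous function of the other blocks of $\boldsymbol\mu$. Hence $\Psi(\mathbf z,\cdot)$ is the Fourier transform of the law of those blocks weighted by the nowhere-zero function $\exp(\mathrm i\mathbf z^\top\boldsymbol\mu^{[k]})$. It is therefore not identically zero. The same holds for $\Psi'(\mathbf z,\cdot)$.

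We can thus choose $(\mathbf t_l)_{l\ne k}$ at which both of these functions, and all $\Psi_l,\Psi'_l$ with $l\neq k$, are nonzero. By (3), $\Psi'_k/\Psi_k$ extends to a holomorphic nonzero function near $\mathbf z$. Since $\mathbf z$ was arbitrary, this ratio is entire and has no zeros.

On each complex line through the origin, $\Psi_k$ and $\Psi'_k$ have order at most one, the same zeros with multiplicity, and value one at the origin. By Hadamard's factorization theorem, their ratio on the line is the exponential of a linear function. Differentiating at the origin gives

$$\Psi'_k(\mathbf z)=\Psi_k(\mathbf z)\exp(\mathrm i\mathbf z^\top\mathbf c^{[k]}),\qquad \mathbf c=\mathrm E\{\boldsymbol\mu'\}-\mathrm E\{\boldsymbol\mu\}.$$

Substituting in (3) proves the claim. ∎

Define the *transition maps*

$$\mathbf h^{[k]}=(\mathbf g'^{[k]})^{-1}\circ(\mathbf g^{[k]}+\mathbf c^{[k]}).$$

Their concatenation $\mathbf h$ is a diffeomorphism defined near the support of $\mathbf s$. It acts on each dataset separately and carries the law of $\mathbf s$ to that of $\mathbf s'$.

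**Definition 1:** SCV $n$ is *identifiable* if every second model has an SCV $j$ with $\mathcal K'_j\supset\mathcal K_n$ such that, on $\Omega$,

$$\partial h_j^{[k]}/\partial s_m^{[k]}=0\qquad\text{for all }k\in\mathcal K_n\text{ and all }m\ne n\text{ present in dataset }k.$$

The remaining derivative $\partial h_j^{[k]}/\partial s_n^{[k]}$ is then nonzero. So each recovered source is locally a strictly monotone function of the true source alone, with the same label $j$ in every dataset. If the projection of $\Omega$ on dataset $k$ is convex, this holds globally in that dataset. We call SCV $n$ *always identifiable* if it is identifiable in every model of the class with the given manifolds.

The next section describes what can prevent this.

## III. Shears Between SCVs

Suppose that $\mathcal M_m$ and $\mathcal M_n$ are linear subspaces, and that a nonzero diagonal matrix $\mathbf D$ maps the first into the second. Replacing $\mathbf s_n$ by $\mathbf s_n+\mathbf D\mathbf s_m$ mixes sources within each dataset, yet leaves every SCV on its subspace. The following definition is the nonlinear form of this ambiguity.

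**Definition 2:** For $m\ne n$, SCV $m$ *shears* SCV $n$ if there are nonempty open sets $\mathcal U\subset\mathcal M_m$, $\mathcal V\subset\mathcal M_n$ and smooth functions $\alpha_k,\beta_k$ of one variable such that, for all $\mathbf a\in\mathcal U$ and $\mathbf b\in\mathcal V$,

$$\mathbf D(\mathbf a,\mathbf b)\triangleq\operatorname{diag}\big(\alpha_k(a_k)\beta_k(b_k)\big)\ne\mathbf 0,\qquad \mathbf D(\mathbf a,\mathbf b)\,\mathsf T_{\mathbf a}\mathcal M_m\subset\mathsf T_{\mathbf b}\mathcal M_n. \tag{4}$$

Diagonal entries outside $\mathcal K_m\cap\mathcal K_n$ are taken to be zero.

A general nonlinear ambiguity will produce diagonal entries $d_k(a_k,b_k)$ that need not be products. The next lemma shows that this gives nothing new. Its last step uses the classical fact that a nilpotent Lie algebra of vector fields on a line is abelian, which we reprove in the form needed.

**Lemma 2 (separation of variables):** *Assume (A1). If (4) holds with smooth functions $d_k(a_k,b_k)$ in place of $\alpha_k(a_k)\beta_k(b_k)$, then SCV $m$ shears SCV $n$.*

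*Proof:* Indices $k,l$ range over $\mathcal K_m\cap\mathcal K_n$. By shrinking $\mathcal U$ and $\mathcal V$ finitely many times, we may assume that both are connected and that:

- the differentials $\mathrm da_k$ and $\mathrm db_k$ vanish nowhere on $\mathcal U$ and $\mathcal V$, respectively;
- each pair $\mathrm da_k,\mathrm da_l$ is linearly dependent either everywhere or nowhere on $\mathcal U$;
- each $d_k$ vanishes either everywhere or nowhere on $\mathcal U\times\mathcal V$.

The ranges of $a_k$ and $b_k$ are then open intervals.

For functions of one variable, write $[u,w]=u\dot w-w\dot u$, where a dot denotes the derivative. For $\mathbf a\in\mathcal U$, let $u_k^{\mathbf a}=d_k(a_k,\cdot)$. Points $\mathbf a^1,\dots,\mathbf a^L\in\mathcal U$ define a *word of length $L$*,

$$Z_k=[u_k^{\mathbf a^1},[u_k^{\mathbf a^2},\dots,[u_k^{\mathbf a^{L-1}},u_k^{\mathbf a^L}]\dots]].$$

For $\boldsymbol\xi\in\mathsf T_{\mathbf a}\mathcal M_m$, the vector field $\mathbf b\mapsto(\xi_ku_k^{\mathbf a}(b_k))_k$ is tangent to $\mathcal V$ by hypothesis. Lie brackets of tangent fields are tangent, and for these fields they are computed one coordinate at a time. Hence, for any $\boldsymbol\xi^i\in\mathsf T_{\mathbf a^i}\mathcal M_m$,

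$$\big(\xi_k^1\cdots\xi_k^L\,Z_k(b_k)\big)_k\in\mathsf T_{\mathbf b}\mathcal M_n\qquad\text{for all }\mathbf b\in\mathcal V. \tag{5}$$

*Case 1: for some $k$, some word $Z_k$ of length $K$ is not identically zero.* Let $\mathcal P$ be the set of $l$ for which $\mathrm da_l$ is parallel to $\mathrm da_k$. Fewer than $K$ indices lie outside $\mathcal P$. We can therefore choose $\boldsymbol\xi^1,\dots,\boldsymbol\xi^K$ so that every $\xi_k^i\ne0$, while each $l\notin\mathcal P$ has $\xi_l^i=0$ for some $i$.

Then (5) is a tangent field $(\beta_l(b_l))_l$ that vanishes outside $\mathcal P$, with $\beta_k\not\equiv0$. Shrink $\mathcal V$ so that $\beta_k$ vanishes nowhere.

On a smaller $\mathcal U$, we can write $a_k=\tau_l(a_l)$ for each $l\in\mathcal P$, because the differentials are parallel and nonzero. Set $\alpha_l=\dot\tau_l$ for $l\in\mathcal P$, and $\alpha_l=0$ otherwise. Every tangent vector $\boldsymbol\xi$ satisfies $\alpha_l(a_l)\xi_l=\xi_k$ for $l\in\mathcal P$. Thus $\mathbf D(\mathbf a,\mathbf b)\boldsymbol\xi=\xi_k\,(\beta_l(b_l))_l$, which is tangent to $\mathcal M_n$. Since $\alpha_k=1$, we have $\mathbf D\neq\mathbf 0$, and (4) holds.

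*Case 2: all words of length $K$ vanish identically.* Then so do all longer words. Suppose that some $[u_k^{\mathbf a},u_k^{\tilde{\mathbf a}}]$ is nowhere zero on an open interval. Let $Z_k$ be a word of maximal length that is not identically zero on that interval. By maximality,

$$[u_k^{\mathbf a},Z_k]=[u_k^{\tilde{\mathbf a}},Z_k]=0$$

there. On a subinterval where $Z_k\ne0$, both $u_k^{\mathbf a}$ and $u_k^{\tilde{\mathbf a}}$ are therefore constant multiples of $Z_k$. Their bracket vanishes on it, which is a contradiction.

So all words of length two vanish. For each $d_k$ that is nowhere zero, this says that $d_k(x,y)/d_k(x_0,y)$ does not depend on $y$. Hence every $d_k$ is a product $\alpha_k(x)\beta_k(y)$, and (4) holds. ∎

We now show that shears are the only obstruction.

## IV. Identifiability Conditions Without Independence

### A. The general condition

**Theorem 1 (identifiability conditions):** *Fix manifolds $\mathcal M_1,\dots,\mathcal M_N$ satisfying (A1), redundant if the noisy class is considered. Let $\mathcal M_n$ be irreducible.*

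*(a) If no other SCV shears SCV $n$, then SCV $n$ is identifiable in every model satisfying (A2)–(A4).*

*(b) If some SCV shears SCV $n$, then $\mathcal M$ has a nonempty open subset such that SCV $n$ is not identifiable in any model supported within that subset.*

*In particular, SCV $n$ is always identifiable if and only if no other SCV shears it.*

The proof of (a) composes the projections of two product decompositions, as in the classical proof of the Krull–Remak–Schmidt theorem [11]. Irreducibility is used in the manner of Schur's lemma, which Lahat and Jutten applied to linear JBSS with uncorrelated SCVs [12].

*Proof of (a):* Take a second model with transition map $\mathbf h$. It maps $\overline\Omega$ homeomorphically onto $\overline{\Omega'}$. Therefore $\Omega_0=\Omega\cap\mathbf h^{-1}(\Omega')$ is open in $\mathcal M$ and dense in $\Omega$. Likewise, $\mathbf h(\Omega_0)$ is open in $\mathcal M'$. Fix $\mathbf p\in\Omega_0$ such that $\mathsf T_{\mathbf p_n}\mathcal M_n$ is irreducible. Such points are dense in $\Omega$.

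*Step 1: transferring the second model's projections.* For a set $J$ of SCVs of the second model, let $\rho_J$ keep the SCVs in $J$ and reset the others to their values at $\mathbf h(\mathbf p)$. This map preserves $\mathcal M'$, because $\mathcal M'$ is a product. Define

$$\Gamma_J=\mathbf h^{-1}\circ\rho_J\circ\mathbf h .$$

Then $\Gamma_J$ fixes $\mathbf p$, acts on each dataset separately, and maps a neighborhood of $\mathbf p$ in $\mathcal M$ into $\mathcal M$. Its Jacobian at $\mathbf p$ has the blocks

$$\mathbf E_J^{[k]}=(\mathbf H^{[k]})^{-1}\boldsymbol\Pi_J^{[k]}\mathbf H^{[k]}. \tag{6}$$

Here $\mathbf H^{[k]}$ is the Jacobian of $\mathbf h^{[k]}$ at $\mathbf p$, and $\boldsymbol\Pi_J^{[k]}$ is the coordinate projection onto the sources of dataset $k$ that belong to $J$. Note that $\mathbf E_J^{[k]}+\mathbf E_{J^c}^{[k]}=\mathbf I$.

Vary only SCV $n$ in the argument of $\Gamma_J$, and read off only SCV $n$ in its value. Differentiating shows that the diagonal matrix with entries $(\mathbf E_J^{[k]})_{nn}$, $k\in\mathcal K_n$, maps $\mathsf T_{\mathbf p_n}\mathcal M_n$ into itself. By irreducibility, these entries have a common value $\lambda_J$. Moreover $\lambda_J+\lambda_{J^c}=1$.

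*Step 2: an off-diagonal entry yields a shear.* Suppose that $(\mathbf E_J^{[k_0]})_{nm}\ne0$ for some $m\ne n$ and some dataset $k_0$. The same is then true of $J^c$, so we may assume that $\lambda_J\ne0$.

Let $\Phi(\mathbf a,\mathbf b)$ be SCV $n$ of the value of $\Gamma_J$ when $\mathbf s_m=\mathbf a$, $\mathbf s_n=\mathbf b$, and the other SCVs are held at $\mathbf p$. Near $(\mathbf p_m,\mathbf p_n)$, it maps $\mathcal M_m\times\mathcal M_n$ into $\mathcal M_n$. Its $k$th coordinate is a function $\phi_k(a_k,b_k)$, with no dependence on $\mathbf a$ if $k\notin\mathcal K_m$.

The diagonal matrix $\partial_{\mathbf b}\Phi$ equals $\lambda_J\mathbf I$ at $(\mathbf p_m,\mathbf p_n)$, so it is invertible nearby. It maps $\mathsf T_{\mathbf b}\mathcal M_n$ into $\mathsf T_{\Phi(\mathbf a,\mathbf b)}\mathcal M_n$, and hence onto it, since the dimensions agree. The matrix $\partial_{\mathbf a}\Phi$ maps $\mathsf T_{\mathbf a}\mathcal M_m$ into the same space. Consequently,

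$$(\partial_{\mathbf b}\Phi)^{-1}(\partial_{\mathbf a}\Phi)\,\mathsf T_{\mathbf a}\mathcal M_m\subset\mathsf T_{\mathbf b}\mathcal M_n .$$

The matrix on the left is diagonal, with entries $d_k(a_k,b_k)=\partial_1\phi_k/\partial_2\phi_k$. Its entry $d_{k_0}$ is nonzero near $(\mathbf p_m,\mathbf p_n)$. By Lemma 2, SCV $m$ shears SCV $n$, contrary to the hypothesis. We conclude that

$$\mathbf e_n^\top\mathbf E_J^{[k]}=\lambda_J\mathbf e_n^\top\qquad\text{for all }J\text{ and all }k\in\mathcal K_n. \tag{7}$$

*Step 3: a single label on all of $\Omega$.* Since $\sum_j\mathbf E_{\{j\}}^{[k]}=\mathbf I$, some $j$ has $\lambda_{\{j\}}\ne0$. By (6), every row of $\mathbf E_{\{j\}}^{[k]}$ is a multiple of row $j$ of $\mathbf H^{[k]}$, and $\mathbf E_{\{j\}}^{[k]}=\mathbf 0$ if $k\notin\mathcal K'_j$. So (7) gives $\mathcal K'_j\supset\mathcal K_n$, and shows that row $j$ of $\mathbf H^{[k]}$ is a multiple of $\mathbf e_n^\top$ for every $k\in\mathcal K_n$.

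Let $\Omega_j$ be the set of points of $\Omega$ at which this conclusion holds with label $j$. These finitely many sets are closed in $\Omega$. They are disjoint, because an invertible matrix cannot have two parallel rows. Their union is dense, so it is all of $\Omega$. Since $\Omega$ is connected, $\Omega=\Omega_j$ for one $j$. This proves (a).

*Proof of (b):* Let SCV $m$ shear SCV $n$, and fix $(\mathbf a^0,\mathbf b^0)\in\mathcal U\times\mathcal V$. For $k\in\mathcal K_m\cap\mathcal K_n$, let $f_k(t,y)$ be the local flow of $\dot y=\beta_k(y)$, and set

$$\phi_k(x,y)=f_k\Big(\int_{a_k^0}^x\alpha_k(t)\,\mathrm dt,\ y\Big).$$

Let $\Phi(\mathbf a,\mathbf b)$ have coordinates $\phi_k(a_k,b_k)$ for these $k$, and $b_k$ for the other $k\in\mathcal K_n$.

Take $(\mathbf a,\mathbf b)\in\mathcal U\times\mathcal V$ near $(\mathbf a^0,\mathbf b^0)$, and join $\mathbf a^0$ to $\mathbf a$ by a short smooth path $\mathbf a(t)$ in $\mathcal U$. The curve $\mathbf y(t)=\Phi(\mathbf a(t),\mathbf b)$ starts at $\mathbf b$, stays near $\mathbf b^0$, and solves

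$$\dot{\mathbf y}=\mathbf D(\mathbf a(t),\mathbf y)\,\dot{\mathbf a}(t).$$

By (4), this time-dependent vector field is tangent to $\mathcal M_n$ near $\mathbf b^0$. By uniqueness of solutions, $\Phi(\mathbf a,\mathbf b)\in\mathcal M_n$.

Let $\mathbf h$ replace $\mathbf s_n$ by $\Phi(\mathbf s_m,\mathbf s_n)$ and leave the other SCVs unchanged. It acts on each dataset separately. Choose a point of $\mathcal M$ with $\mathbf s_m=\mathbf a^0$ and $\mathbf s_n=\mathbf b^0$. There, the Jacobian block of a dataset containing both SCVs is $\mathbf I+\alpha_k\beta_k\mathbf e_n\mathbf e_m^\top$, and $\alpha_{k_0}\beta_{k_0}\ne0$ for some $k_0$.

Thus, on a small box around that point, $\mathbf h$ is a diffeomorphism that maps the part of $\mathcal M$ in the box onto an open subset of $\mathcal M$. Also $\partial h_n^{[k_0]}/\partial s_m^{[k_0]}\ne0$ throughout the box.

For any model supported in the box, put $\mathbf s'=\mathbf h(\mathbf s)$ and $\mathbf g'=\mathbf g\circ\mathbf h^{-1}$, with the same manifolds and noise. This second model has the same observations. No row of the Jacobian of $\mathbf h^{[k_0]}$ is a multiple of $\mathbf e_n^\top$, so SCV $n$ is not identifiable. ∎

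### B. Special cases

In the following corollaries, (A1) is assumed, and so is redundancy if the noisy class is considered.

**Corollary 1 (rank one):** *If all ranks equal one, then SCV $n$ is always identifiable if and only if no $m\ne n$ has $\mathcal K_m\supset\mathcal K_n$.*

*Proof:* By (A1), each tangent line has full support on a dense open set, so each SCV is irreducible. At such points, a shear maps a tangent vector of $\mathcal M_m$ to a nonzero tangent vector of $\mathcal M_n$. This forces $\mathcal K_n\subset\mathcal K_m$.

Conversely, suppose $\mathcal K_n\subset\mathcal K_m$. Parametrize arcs $\mathbf a(t)$ and $\mathbf b(t)$ of the two curves on which all coordinates have nonzero derivative. Then $\alpha_k(a_k(t))=1/\dot a_k(t)$ and $\beta_k(b_k(t))=\dot b_k(t)$ satisfy (4). ∎

In a complete model, rank-one SCVs therefore all shear one another. Higher rank changes this. Call an SCV *additive* if, on some nonempty open subset of its manifold,

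$$\psi_1(s_n^{[1]})+\dots+\psi_K(s_n^{[K]})=0$$

for smooth functions $\psi_k$ with nowhere-zero derivatives.

**Corollary 2 (equal ranks):** *Consider a complete model whose manifolds are in general position and have a common rank $R<K$. Then SCV $m$ shears SCV $n$ if and only if coordinatewise diffeomorphisms map open pieces of $\mathcal M_m$ and $\mathcal M_n$ onto open subsets of the same linear subspace. For $R=K-1$, all SCVs are always identifiable if and only if at most one is additive.*

*Proof:* Given a shear, shrink $\mathcal U,\mathcal V$ to connected sets on which the tangent spaces are in general position. Suppose $\mathbf D(\mathbf a,\mathbf b)$ has $j\ge1$ nonzero entries. Its image of $\mathsf T_{\mathbf a}\mathcal M_m$ has dimension $\min(j,R)$. The vectors of $\mathsf T_{\mathbf b}\mathcal M_n$ supported on those $j$ coordinates form a space of dimension $\max(0,R-K+j)$, which is smaller unless $j=K$. Hence $\mathbf D$ is invertible, and

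$$\operatorname{diag}(\alpha_k(a_k))\,\mathsf T_{\mathbf a}\mathcal M_m=\operatorname{diag}(1/\beta_k(b_k))\,\mathsf T_{\mathbf b}\mathcal M_n .$$

The left side depends only on $\mathbf a$ and the right side only on $\mathbf b$, so both equal a fixed subspace $L$. Antiderivatives of the $\alpha_k$ and of the $1/\beta_k$ thus map $\mathcal U$ and $\mathcal V$ to connected manifolds with constant tangent space $L$. With suitable constants of integration, these are open subsets of $L$.

Conversely, given such diffeomorphisms, the ratios of their derivatives satisfy (4). Finally, every hyperplane in general position is a coordinatewise rescaling of $\{\sum_ky_k=0\}$, which gives the last statement. ∎

For $K=2$, every such SCV is additive. For $K=3$, write an SCV locally as $s_n^{[3]}=F(s_n^{[1]},s_n^{[2]})$. Additivity makes $\partial_1F/\partial_2F$ a ratio of functions of one variable, and so forces

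$$\partial_1\partial_2\log|\partial_1F/\partial_2F|=0 \tag{8}$$

on an open set. This is the classical flatness condition for a planar three-web; see [13] for background.

For example, take $F(a,b)=a+b+a^2b$ on $a,b>0$. Its graph is redundant and in general position, and the left side of (8) equals $2/(1+2ab)^2$. So any number of SCVs on this same surface are identifiable from three noisy nonlinear mixtures, under any dependence allowed by (A2).

**Corollary 3 (linear SCVs):** *Consider a complete model with $\mathcal M_n=\operatorname{col}\mathbf U_n$ and $1\le R_n<K$. Then SCV $m$ shears SCV $n$ if and only if a nonzero diagonal matrix maps $\operatorname{col}\mathbf U_m$ into $\operatorname{col}\mathbf U_n$. For almost all loadings $\mathbf U_n$, all SCVs are always identifiable if and only if*

$$R_m(K-R_n)\ge K\qquad\text{for all }m\ne n. \tag{9}$$

*This holds whenever all ranks satisfy $2\le R_n\le K/2$.*

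*Proof:* The first statement holds because the tangent spaces are constant. Almost all loadings give subspaces in general position, which are irreducible and redundant.

Let $\mathbf u_k^\top$ be the rows of $\mathbf U_m$, and let $\mathbf w_k^\top$ be the rows of a basis matrix of $(\operatorname{col}\mathbf U_n)^\perp$. A shear is a nontrivial relation $\sum_kd_k\mathbf w_k\mathbf u_k^\top=\mathbf 0$ among $K$ matrices in a space of dimension $R_m(K-R_n)$. One exists if that dimension is below $K$. Otherwise, $K$ rank-one matrices can be chosen linearly independent, so dependence is a proper algebraic condition and has measure zero. ∎

For $K=3$ and ranks equal to two, (9) fails. The identifiability in the preceding example is therefore due to curvature, and cannot be seen from the tangent spaces at one point.

We next turn Corollary 3 into an algorithm.

## V. An Analytic Solution for Correlated SCVs

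### A. The linear model

We now consider the complete linear model

$$\mathbf x^{[k]}=\mathbf A^{[k]}\mathbf s^{[k]}+\boldsymbol\nu^{[k]},\qquad\mathbf s_n=\mathbf U_n\mathbf v_n, \tag{10}$$

with invertible $\mathbf A^{[k]}$. In place of (A2)–(A4), we use only second moments. The stacked factor vector $\mathbf v$ has dimension $r=\sum_nR_n$ and an arbitrary positive definite covariance $\boldsymbol\Theta$. The noise is uncorrelated with $\mathbf v$ and across datasets, and has arbitrary finite covariance within each dataset. The model (1) is the case $\boldsymbol\nu^{[k]}=\mathbf A^{[k]}\mathbf z^{[k]}$.

ACCM seeks demixing matrices that confine individual eigenvectors of the data covariance $\mathbf C_{\mathbf x}$ to single SCVs. Correlation between SCVs generally destroys this property. It leaves the signal subspace unchanged, however, and so we decompose that subspace instead.

Step 1 below is a block version of the factor analysis argument of Anderson and Rubin [14]. Steps 3 and 4 use the known technique of decomposing a linear structure through a generic element of its endomorphism algebra [15], [16].

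### B. Algorithm overview

Let $R\ge\max_nR_n$. A superscript $+$ denotes the pseudoinverse, and $(\cdot)_r^+$ denotes the pseudoinverse of the best rank-$r$ approximation.

**Algorithm** Signal subspace decomposition

*Input:* covariance blocks $\hat{\mathbf C}_{\mathbf x}^{[k,l]}$, the rank bound $R$, and the total rank $r$.
*Output:* demixing matrices $\mathbf W^{[k]}$.

1. For each $k\le R$, split $\{1,\dots,2R+1\}\setminus\{k\}$ into sets $I,J$ of size $R$. Replace $\hat{\mathbf C}_{\mathbf x}^{[k,k]}$ by $\hat{\mathbf C}_{\mathbf x}^{[k,I]}(\hat{\mathbf C}_{\mathbf x}^{[J,I]})_r^+\hat{\mathbf C}_{\mathbf x}^{[J,k]}$.
2. Let $\mathbf V\in\mathbb R^{NK\times r}$ hold the $r$ principal left singular vectors of the first $R$ block columns. Let $\mathbf V^{[k]}\in\mathbb R^{N\times r}$ be its blocks, and put $\mathbf P^{[k]}=(\mathbf V^{[k]})^+\mathbf V^{[k]}$.
3. Consider the quadratic form $\mathcal J(\mathbf F)=\sum_k\|\mathbf P^{[k]}\mathbf F(\mathbf I-\mathbf P^{[k]})\|_{\mathrm F}^2$ on $\mathbb R^{r\times r}$. Let $\mathbf F$ be the orthogonal projection of a standard Gaussian matrix onto the eigenspace of its $N$ smallest eigenvalues.
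4. Take as the rows of $\mathbf W^{[k]}$ the unit left eigenvectors of $\mathbf V^{[k]}\mathbf F(\mathbf V^{[k]})^+$, sorted by eigenvalue.

**Theorem 2 (exactness of the analytic solution):** *In model (10), assume that $K\ge2R+1$, that each $\operatorname{col}\mathbf U_n$ has dimension $R_n\geq 1$ and is in general position, and that no SCV shears another. If $\hat{\mathbf C}_{\mathbf x}=\mathbf C_{\mathbf x}$, then with probability one every $\mathbf W^{[k]}\mathbf A^{[k]}$ is a scaled permutation matrix, with the same permutation for all $k$. For a fixed model and $T$ i.i.d. samples with finite fourth moments, the demixing vectors have error $O_P(T^{-1/2})$, up to sign.*

*Proof:* Write $\mathbf A^{[k]}\mathbf s^{[k]}=\mathbf B_k\mathbf v$. For $k\ne l$ we have $\mathbf C_{\mathbf x}^{[k,l]}=\mathbf B_k\boldsymbol\Theta\mathbf B_l^\top$. By general position, each $\mathbf B_k$ has full row rank, and the stack $\mathbf B_I$ of any $R$ of them has full column rank. Hence

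$$(\mathbf C_{\mathbf x}^{[J,I]})^+=(\mathbf B_I^\top)^+\boldsymbol\Theta^{-1}\mathbf B_J^+,$$

and step 1 returns $\mathbf B_k\boldsymbol\Theta\mathbf B_k^\top$. It follows that $\operatorname{col}\mathbf V$ is the column space of the stack of all the $\mathbf B_k$.

Now $\mathcal J(\mathbf F)=0$ if and only if $\mathbf V^{[k]}\mathbf F=\mathbf E^{[k]}\mathbf V^{[k]}$ for all $k$, where $\mathbf E^{[k]}=\mathbf V^{[k]}\mathbf F(\mathbf V^{[k]})^+$. The matrix $\mathbf V$ has full column rank and each $\mathbf V^{[k]}$ has full row rank. So this is a linear bijection from the null space of $\mathcal J$ to the matrices $\bigoplus_k\mathbf E^{[k]}$ that map $\operatorname{col}\mathbf V$ into itself.

Let $\mathbf D_{nm}$ be the diagonal matrix whose $k$th entry is the $(n,m)$ entry of $(\mathbf A^{[k]})^{-1}\mathbf E^{[k]}\mathbf A^{[k]}$. Invariance of $\operatorname{col}\mathbf V$ is equivalent to

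$$\mathbf D_{nm}\operatorname{col}\mathbf U_m\subset\operatorname{col}\mathbf U_n\qquad\text{for all }m,n.$$

The absence of shears gives $\mathbf D_{nm}=\mathbf 0$ for $m\ne n$, and irreducibility gives $\mathbf D_{nn}=\lambda_n\mathbf I$. The null space therefore has dimension exactly $N$, and its elements correspond to

$$\mathbf E^{[k]}=\mathbf A^{[k]}\operatorname{diag}(\lambda_1,\dots,\lambda_N)(\mathbf A^{[k]})^{-1}.$$

With probability one the $\lambda_n$ are distinct, and step 4 gives the first claim.

For the second claim, fix the Gaussian matrix and a smooth local choice of the basis $\mathbf V$. At $\mathbf C_{\mathbf x}$, every truncation in steps 1–3 occurs at a spectral gap, each $\mathbf V^{[k]}$ has full row rank, and the eigenvalues in step 4 are real and simple. The output is thus a smooth function of $\hat{\mathbf C}_{\mathbf x}$ near $\mathbf C_{\mathbf x}$, up to signs. Its distribution does not depend on the orthonormal basis chosen for $\mathbf V$. Finally, $\hat{\mathbf C}_{\mathbf x}-\mathbf C_{\mathbf x}=O_P(T^{-1/2})$. ∎

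The algorithm reads $O(KR)$ covariance blocks. Forming and diagonalizing the $r^2\times r^2$ matrix of $\mathcal J$ costs $O(Kr^4+r^6)$. With the other steps, the total is

$$O\big(K(NR)^4+(NR)^6\big).$$

Compared with the $O(N^3K^3)$ cost of ACCM, this is better in $K$ and worse in $N$.

The same steps apply locally to complete nonlinear models. Let $\mathbf V$ span the tangent space of the noiseless data manifold at a point. Suppose the SCV tangent spaces there are irreducible, and no nonzero diagonal matrix maps one into another. The proof above then shows that steps 3 and 4 return the inverse Jacobians of the $\mathbf g^{[k]}$ at that point, up to row scaling and a common permutation.

## VI. Relationship to Other JBSS Methods

### A. IVA-G

IVA-G [2] minimizes, up to a constant,

$$\mathcal J_{\text{IVA-G}}(\boldsymbol{\mathcal W})=\frac12\sum_n\log\det\mathbf C_{\mathbf y_n}-\sum_k\log|\det\mathbf W^{[k]}|,$$

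where $\mathbf y^{[k]}=\mathbf W^{[k]}\mathbf x^{[k]}$ and $\mathbf C_{\mathbf y_n}$ is the covariance of the $n$th estimated SCV. This cost is derived from independence. We show that it also exploits the absence of shears, which offers an explanation for the accuracy observed in [1].

Let $\mathbf P_n^\perp$ be the orthogonal projector onto $(\operatorname{col}\mathbf U_n)^\perp$. Let $\gamma$ be the largest constant such that

$$\|\mathbf P_n^\perp\operatorname{diag}(\mathbf d)\mathbf U_m\|_{\mathrm F}^2\ge\gamma\|\mathbf d\|^2 \tag{11}$$

for all $\mathbf d$ when $m\ne n$, and for all $\mathbf d\perp\mathbf 1$ when $m=n$. Thus $\gamma>0$ exactly when all SCVs are irreducible and there are no shears. We measure the correlation between SCVs by

$$\kappa=\prod_n\det\boldsymbol\Theta_{nn}\big/\det\boldsymbol\Theta ,$$

where $\boldsymbol\Theta_{nn}$ is the covariance of $\mathbf v_n$.

**Theorem 3 (IVA-G with correlated SCVs):** *In model (10), let $\boldsymbol\nu^{[k]}=\mathbf A^{[k]}\mathbf z^{[k]}$, where $\mathbf z$ has covariance $\sigma^2\mathbf I$ with $\sigma>0$. Assume that $\gamma>0$ and*

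$$\varepsilon^2\triangleq\frac{r\kappa\sigma^2}{\gamma\,\lambda_{\min}(\boldsymbol\Theta)\,K}\le\frac1{100}.$$

*Let $\boldsymbol{\mathcal W}$ have population cost no larger than that of the true demixing matrices, as any global minimizer does. Put $\mathbf Q^{[k]}=\mathbf W^{[k]}\mathbf A^{[k]}$. Then there is a permutation $\pi$ such that, for every $n$,*

$$\frac1K\sum_{k=1}^K\left(1-\frac{(Q^{[k]}_{n,\pi(n)})^2}{\sum_m(Q^{[k]}_{nm})^2}\right)\le16\varepsilon^2. \tag{12}$$

*Moreover, suppose that $N$ and the ranks $R_n\ge2$ are fixed, and that the rows of the $\mathbf U_n$ are independent and uniform on unit spheres. Then $\liminf_{K\to\infty}\gamma\ge1/2$ almost surely.*

These random loadings are the ones used in the simulations of [1, Sec. VI-A]. For them, and for any fixed $\boldsymbol\Theta$, the interference (12) is $O(\sigma^2/K)$.

*Proof:* Order coordinates by SCV, and put $\mathbf U=\bigoplus_n\mathbf U_n$ and $\mathbf C=\mathbf U\boldsymbol\Theta\mathbf U^\top+\sigma^2\mathbf I$. Let $\mathbf Q$ act as $\mathbf Q^{[k]}$ on dataset $k$, so that $\mathbf C_{\mathbf y}=\mathbf Q\mathbf C\mathbf Q^\top$. Up to a constant, the cost equals $\frac12\log\Delta$, where

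$$\Delta=\prod_n\det\mathbf C_{\mathbf y_n}\big/\det\mathbf C_{\mathbf y}.$$

The quantity $\frac12\log\Delta$ is the Kullback–Leibler divergence of $\mathcal N(\mathbf 0,\mathbf C_{\mathbf y})$ from the product of its SCV marginals. At $\mathbf Q=\mathbf I$, these two laws arise from $\mathcal N(\mathbf 0,\boldsymbol\Theta)$ and $\mathcal N(\mathbf 0,\bigoplus_n\boldsymbol\Theta_{nn})$ through the same Gaussian channel. The data processing inequality gives $\Delta\le\kappa$ there, and hence also at $\boldsymbol{\mathcal W}$.

Fix $n$. Let $\boldsymbol\Pi_n$ be the coordinate projection onto SCV $n$, and let $\mathbf S$ be the Schur complement of $\mathbf C_{\mathbf y}$ on that block. By Fischer's inequality, $\det\mathbf C_{\mathbf y_n}/\det\mathbf S\le\Delta\le\kappa$. All eigenvalues of $\mathbf S^{-1}\mathbf C_{\mathbf y_n}$ are at least one, so $\mathbf C_{\mathbf y_n}\preceq\kappa\mathbf S$. Also, $\mathbf S$ padded with zeros is $\preceq\mathbf C_{\mathbf y}$. Hence $\boldsymbol\Pi_n\mathbf C_{\mathbf y}\boldsymbol\Pi_n\preceq\kappa\mathbf C_{\mathbf y}$.

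With $\mathbf E_n=\mathbf Q^{-1}\boldsymbol\Pi_n\mathbf Q$, this reads $\mathbf E_n\mathbf C\mathbf E_n^\top\preceq\kappa\mathbf C$. Multiplying on both sides by $\mathbf P^\perp=\bigoplus_m\mathbf P_m^\perp$ gives

$$\lambda_{\min}(\boldsymbol\Theta)\,(\mathbf P^\perp\mathbf E_n\mathbf U)(\mathbf P^\perp\mathbf E_n\mathbf U)^\top\preceq\kappa\sigma^2\mathbf I .$$

Since $\mathbf U$ has $r$ columns, $\|\mathbf P^\perp\mathbf E_n\mathbf U\|_{\mathrm F}^2\le\gamma K\varepsilon^2$.

The matrix $\mathbf E_n$ acts on dataset $k$ as $\mathbf E_n^{[k]}=(\mathbf Q^{[k]})^{-1}\mathbf e_n\mathbf e_n^\top\mathbf Q^{[k]}$, so its blocks between pairs of SCVs are diagonal. Let $\boldsymbol\Lambda$ be the diagonal part of $\frac1K\sum_k\mathbf E_n^{[k]}$. Applying (11) to each block, and using $\mathbf P_m^\perp\mathbf U_m=\mathbf 0$, gives

$$\frac1K\sum_k\|\mathbf E_n^{[k]}-\boldsymbol\Lambda\|_{\mathrm F}^2\le\varepsilon^2. \tag{13}$$

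Some $\mathbf E_n^{[k]}$ is therefore within $\varepsilon$ of $\boldsymbol\Lambda$, and it has rank one and trace one. Let $j=\pi(n)$ maximize $|\Lambda_{jj}|$. By the Eckart–Young theorem, $\|\boldsymbol\Lambda-\Lambda_{jj}\mathbf e_j\mathbf e_j^\top\|_{\mathrm F}\le\varepsilon$. The matrix $\mathbf E_n^{[k]}-\Lambda_{jj}\mathbf e_j\mathbf e_j^\top$ then has rank at most two and norm at most $2\varepsilon$. Taking its trace gives $|1-\Lambda_{jj}|\le2\sqrt2\,\varepsilon$. Thus $\|\boldsymbol\Lambda-\mathbf e_j\mathbf e_j^\top\|_{\mathrm F}\le3\varepsilon$, and (13) yields

$$\frac1K\sum_k\|\mathbf E_n^{[k]}-\mathbf e_j\mathbf e_j^\top\|_{\mathrm F}^2\le16\varepsilon^2. \tag{14}$$

Row $j$ of $\mathbf E_n^{[k]}$ lies on the line spanned by row $n$ of $\mathbf Q^{[k]}$. The summand in (12) is the squared distance from $\mathbf e_j^\top$ to that line, so (14) implies (12).

Suppose that $\pi(n)=\pi(m)=j$ with $m\ne n$. By (14), in some dataset the distances $\delta_n,\delta_m$ of $\mathbf E_n^{[k]},\mathbf E_m^{[k]}$ from $\mathbf e_j\mathbf e_j^\top$ satisfy $\delta_n^2+\delta_m^2\le32\varepsilon^2$. Expanding $\mathbf E_n^{[k]}\mathbf E_m^{[k]}=\mathbf 0$ gives

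$$1\le\delta_n+\delta_m+\delta_n\delta_m\le8\varepsilon+16\varepsilon^2<1,$$

a contradiction. So $\pi$ is a permutation.

For the last statement, let $\mathbf M_k$ be the outer product of the $k$th rows of $\mathbf U_n$ and $\mathbf U_m$. Since the rows have unit norm, the left side of (11) is at least

$$\|\mathbf d\|^2-\Big\|\sum_kd_k\mathbf M_k\Big\|_{\mathrm F}^2\Big/\lambda_{\min}(\mathbf U_n^\top\mathbf U_n).$$

When $m=n$, we may replace $\mathbf M_k$ by $\mathbf M_k-\mathbf I/R_n$, because $\mathbf d\perp\mathbf 1$. In both cases $\|\sum_kd_k\mathbf M_k\|_{\mathrm F}^2\le\ell\|\mathbf d\|^2$, where $\ell$ is the largest eigenvalue of $\sum_k\operatorname{vec}(\mathbf M_k)\operatorname{vec}(\mathbf M_k)^\top$.

By the law of large numbers, $\mathbf U_n^\top\mathbf U_n/K\to\mathbf I/R_n$. The second and fourth moments of the uniform distribution on a sphere give

$$\ell/K\to\frac1{R_nR_m}\quad(m\ne n),\qquad \ell/K\to\frac2{R_n(R_n+2)}\quad(m=n).$$

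The resulting limiting lower bounds in (11) are $1-1/R_m$ and $1-2/(R_n+2)$. Both are at least $1/2$. ∎

### B. ACCM, MCCA and algebraic methods

ACCM and the multiset canonical correlation analysis (MCCA) variants compared in [1] apply orthogonal matrices to whitened data. Their outputs are uncorrelated within each dataset, so they cannot be exact when the sources in a dataset are correlated. Algebraic double coupled tensor decomposition [17] does not require orthogonality, but it models the source cross-covariances between datasets as diagonal. Theorem 2 has neither restriction. In exchange, it requires low effective rank, which these methods do not.

### C. Nonlinear multi-view methods

The closest result is that of Yao et al. [5]. Their datasets are nonlinear mixtures of subsets of common, possibly dependent variables, and they identify the block of variables shared by any set of datasets. In our terms, all of their SCVs have rank one. The sufficiency half of Corollary 1 is their criterion for isolating a single variable. Theorem 1 covers all ranks and includes necessity. It also applies when every SCV is present in every dataset and no two datasets share a source.

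Matthes et al. [7] also allow arbitrary densities on an open subset of a product of manifolds, and use a related notion of irreducibility. They impose sparsity or vanishing-derivative conditions on the mixing, whereas (A3) leaves the mixing within a dataset unrestricted.

Other results allow unrestricted mixing but constrain the source distribution. Gresele et al. [18] assume independent sources, Morioka and Hyvärinen [6] assume pairwise interactions with a common potential, and Han et al. [19] identify correlated subspaces under specific priors. After noise removal, Theorem 1 uses only the support.

## VII. Discussion

These results give a new role to variability across datasets. If every subject carries the same version of each source, the SCVs have rank one and shear one another. Separation then requires a further assumption, such as independence. If subjects carry different combinations of two or more factors per source, Corollaries 2 and 3 show that this variability can determine the sources by itself. The dependence between SCVs is then something that can be estimated after separation. This matters in fMRI, where the dependence between networks is itself under study.

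The results have four limits.

- Theorem 1 concerns the population distribution. We have not proved an estimation rate for nonlinear mixing.
- The necessity statement is local. A shear on a small piece need not extend over a given larger support, which is why the equivalence is stated over all source distributions.
- Noise in (2) is added after mixing. This covers the source noise in (1) for linear mixing, but not source noise inside a nonlinear mixture.
- Theorem 3 concerns global minimizers of the population cost, and does not address the convergence of an iterative implementation.

## VIII. Conclusion

For SCVs supported on manifolds as in (A1)–(A4), we have shown that shears are the only obstruction to identifying an irreducible SCV from nonlinear mixtures, with no independence between SCVs. For rank $K-1$ in general position, the condition is that at most one SCV is additive. In the linear low-rank model, the same condition leads to an analytic solution with cost linear in the number of datasets, and its quantitative form bounds the error of IVA-G on correlated SCVs.
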